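# A Bag-Size Threshold for Computing Confidence-Constrained Maximum Entropy with Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-constrained maximum entropy fits a density with $m$ features to each of $N$ bags of $n$ instances. It then searches a likelihood confidence set of radius $aNm/2$ for a parameter matrix of least rank or nuclear norm. We study when this can be done in polynomial time for the Gaussian random Fourier features proposed with the method. Instances lie in the ball of radius $6\sqrt d$ in $\mathbb R^d$ and are drawn from the model, under size conditions on its parameters. We let $d\to\infty$, with $m\ge d^{10}$, $N\ge d$ and $n$ polynomially bounded. The critical bag size is

$$n^*=\frac{4aNm^2}{(d\ln d)^2},$$

and our results cover $n\ge\max(m^2/d^2,\;n^*/m^{1/20})$. For $n\ge(1+\eta)n^*$, the confidence set is asymptotically a Frobenius ball. One singular value decomposition then solves either program, up to an arbitrarily small relative slack in the radius. For $n\le(1-\eta)n^*$, under the continuous learning with errors assumption, even approximate membership in the set cannot be decided in polynomial time. Under the same assumption, once $n^*/n$ exceeds a constant, the convex nuclear norm program is hard too. In that range, with any fixed slack in the radius, the best additive error for the minimum rank achievable in polynomial time is $\Theta(n^*/n)$.

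## I. Introduction

Multi-instance data describe each object by a bag of instances, such as the patches of an image or the cells of a blood sample. Behmardi, Briggs, Fern and Raich [1] summarize each bag by a maximum entropy density, and tie the bags together by asking the matrix of natural parameters to have low rank. Their confidence-constrained maximum entropy (CME) program minimizes the rank over a likelihood confidence set. Its convex relaxation, CMEN, minimizes the nuclear norm over the same set. They use Gaussian random Fourier features [2], solve CMEN by a proximal gradient method, and report a training cost of $O(Nndm)$.

Each gradient step, however, requires integrals over the instance space, and the experiments in [1] use dimension $d\le7$. We ask whether any algorithm can solve these programs when $d$ is large.

Several worst-case obstructions are known. Recovering natural parameters from sufficient statistics alone can be intractable [3], [4]. Evaluating the likelihood of a polynomial exponential family at an arbitrary parameter is NP-hard [5], and so is weighted low-rank approximation [6]. These results do not settle our question. Here the features are random, the data follow the model, and the algorithm sees every instance and need not evaluate the likelihood.

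Our lower bounds use the continuous learning with errors (CLWE) problem of Bruna, Regev, Song and Tang [7]; see also [8]. CLWE has been applied to learning periodic neurons [9], and to planting backdoors in random Fourier feature classifiers by altering their frequencies [10]. We leave the frequencies unaltered. Hiding a large value of a random function by an undetectable planting is an idea we take from Bandeira, Kunisky and Wein [11].

The mechanism is as follows. Near the maximum likelihood estimate, the log-partition function agrees with an explicit separable function until the log-density develops a narrow peak of height about $\frac12d\ln d$. Beyond that height the peak carries almost all the mass. Detecting such a peak is CLWE-hard, and the confidence radius allows about $n^*/n$ bags to develop one.

Under the conditions of Section II, and assuming CLWE for the lower bounds, our contributions are: 1) we locate the threshold for testing the confidence constraint, including its leading constant; 2) we give upper and lower bounds, matching up to a constant factor, on the additive error for the minimum rank; and 3) we show that CMEN is easy above the threshold and hard a constant factor below it, despite being convex.

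## II. Problem statement

### A. Model and confidence set

Let $\mathcal X$ be the centered ball of radius $6\sqrt d$ in $\mathbb R^d$, with uniform probability measure $\mu$. (The domain is left unspecified in [1].) Let $m=2M$, draw $g_1,\dots,g_M$ independently from $\mathcal N(0,I_d)$, and set

$$\phi_{2j-1}(x)=\sin(g_j^Tx),\qquad \phi_{2j}(x)=\cos(g_j^Tx).$$

Thus $\|\phi(x)\|^2=M$. Write

$$f_\lambda=\lambda^T\phi,\qquad Z(\lambda)=\ln\int e^{f_\lambda}d\mu,\qquad p_\lambda=e^{f_\lambda-Z(\lambda)}.$$

The $N$ bags are independent. Bag $i$ consists of $n$ independent draws from $p_{\lambda_i^*}$ and has empirical feature mean $\bar\phi_i$. Let $\hat\lambda_i$ maximize $\ell_i(\lambda)=\lambda^T\bar\phi_i-Z(\lambda)$. For $\Lambda=[\lambda_1,\dots,\lambda_N]$, define

$$G(\Lambda)=n\sum_iD(p_{\hat\lambda_i}\|p_{\lambda_i})=n\sum_i\big(\sup\ell_i-\ell_i(\lambda_i)\big).$$

The confidence set of [1] is $\{G\le\epsilon\}$, where $\epsilon=aNm/2$ and $a>1$ is fixed. The values of CME and CMEN are

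$$R(\epsilon)=\min_{G(\Lambda)\le\epsilon}\operatorname{rank}\Lambda,\qquad V(\epsilon)=\min_{G(\Lambda)\le\epsilon}\|\Lambda\|_*.$$

### B. Standing assumptions

Put

$$B=\tfrac12d\ln d,\qquad w=\frac B{\sqrt M},\qquad n^*=\frac{aNm^2}{B^2},\qquad\kappa=\frac{n^*}n.$$

Throughout, $d\to\infty$, and $m,N,n$ are polynomially bounded, efficiently computable functions of $d$ with

$$m\ge d^{10},\qquad N\ge d,\qquad n\ge m^2/d^2,\qquad\kappa\le m^{1/20}.\tag{1}$$

This range contains bag sizes on both sides of $n^*$. For large $d$,

$$B\le m^{0.11},\qquad w\le2m^{-0.39},\qquad \frac{4\epsilon}n=\kappa w^2\le2m^{-0.73}.\tag{2}$$

We assume that $\Lambda^*$ is *regular*, meaning that each column satisfies

$$\|\lambda_i^*\|\le1,\qquad\|\lambda_i^*\|_\infty\le1/d,\qquad\max_{\mathcal X}f_{\lambda_i^*}\le d^{3/4}.$$

A statement holds *with high probability* (w.h.p.) if, on an event of probability $1-o(1)$ for the frequencies, it has probability $1-o(1)$ over the bags, uniformly in regular $\Lambda^*$.

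### C. Computational assumption

Consider two laws for pairs $(g_j,b_j)$, where in both the $g_j\sim\mathcal N(0,I_d)$ are independent.

- In the *null case*, the $b_j$ are independent and uniform on $[0,2\pi)$.
- In the *planted case*, $b_j=g_j^Ts+e_j \bmod 2\pi$. Here $s$ is uniform on the sphere of radius $\sqrt{8\pi d}$, and the $e_j\sim\mathcal N(0,2\pi/\ln^2d)$ are independent.

**Assumption 1.** No randomized polynomial-time algorithm, given polynomially many pairs, distinguishes the two cases with advantage at least $1/2$ for all large $d$.

After rescaling, this is CLWE with $\gamma=2\sqrt d$ and $\beta=1/\ln d$. By [7], an algorithm violating Assumption 1 would give a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. We treat real arithmetic as exact.

An algorithm receives the frequencies and all the instances. We call a task *hard* if there is an input distribution on which no randomized polynomial-time algorithm succeeds with probability $0.9$ for all large $d$. We require that under this distribution the frequencies have their prescribed law, $\Lambda^*$ is regular with probability $1-o(1)$, and the bags follow the model.

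## III. Maximum entropy with random Fourier features

If the phases $g_j^Tx$ were independent and uniform, the log-partition function would be

$$Z_0(\lambda)=\sum_{j=1}^M\ln I_0(r_j),\qquad r_j=\sqrt{\lambda_{2j-1}^2+\lambda_{2j}^2},$$

where $I_0$ is the modified Bessel function. For $\|x\|\le5.5\sqrt d$, let $\psi(x)$ be the average of $\phi$ over the ball of radius $1/\ln d$ about $x$. Let $\nu=e^{-\sqrt d}$.

**Lemma 1.** *Fix $\eta\in(0,1)$. With probability $1-o(1)$ over the frequencies, the following hold for all $\|\lambda\|\le2$.*

*(a) $Z(\lambda)\ge Z_0(\lambda)-\nu$.*

*(b) Suppose $\lambda=\lambda'+\Delta$, where $\max_{\mathcal X} f_{\lambda'}\le d^{3/4}$ and $\|\Delta\|\le M^{-1/3}$. If $\max_{\mathcal X} f_\lambda\le(1-\eta)B$, then $Z(\lambda)\le Z_0(\lambda)+\nu$.*

*(c) $Z(\lambda)\ge\lambda^T\psi(x)-(1+o(1))B$ for all $\|x\|\le5.5\sqrt d$.*

The proof is in Appendix B. Parts (b) and (c) identify $B$ as the height at which a peak starts to matter. Since

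$$|f_\Delta(x)|\le\sqrt M\,\|\Delta\|=B\,\|\Delta\|/w,\tag{3}$$

a parameter must move a distance of about $w$ to create such a peak.

## IV. The confidence constraint

Define $\tilde\lambda_i$ by $\nabla Z_0(\tilde\lambda_i)=\bar\phi_i$. Its $j$th pair of coordinates points along the $j$th pair of $\bar\phi_i$. Its length is found by inverting the scalar function $I_0'/I_0$, so no integration over $\mathcal X$ is needed. Set

$$Q(\Lambda)=\frac n4\|\Lambda-\tilde\Lambda\|_F^2=\epsilon\,\frac{\|\Lambda-\tilde\Lambda\|_F^2}{\kappa w^2}.\tag{4}$$

**Lemma 2.** *Fix $A\ge1$ and $\eta\in(0,1)$. W.h.p., all $\hat\lambda_i$ and $\tilde\lambda_i$ exist, and the following hold uniformly in $\Lambda$, $\lambda$, $i$ and $x$.*

*(a) $\|\tilde\lambda_i-\lambda_i^*\|=o(w)$ and $Q(\Lambda^*)\le(1+o(1))\epsilon/a$.*

*(b) If $G(\Lambda)\le A\epsilon$, then $Q(\Lambda)\le G(\Lambda)+o(\epsilon)$ and $\|\lambda_i\|\le2$.*

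*(c) If $Q(\Lambda)\le A\epsilon$ and $\max_{\mathcal X}f_{\lambda_i-\tilde\lambda_i}\le(1-\eta)B$ for every $i$, then $G(\Lambda)\le Q(\Lambda)+o(\epsilon)$.*

*(d) If $\|\lambda\|\le2$ and $\|x\|\le5.5\sqrt d$, then $D(p_{\hat\lambda_i}\|p_\lambda)\ge\lambda^T\psi(x)-(1+o(1))B$.*

The proof is in Appendix C. By (a), (c) and (3), the confidence set contains $\Lambda^*$ w.h.p. throughout the range (1). The radius of [1] is therefore statistically valid on both sides of the following threshold.

**Theorem 1.** *Under the standing assumptions, fix $\eta\in(0,1)$.*

*(a) If $n\ge(1+\eta)n^*$, then w.h.p.*

$$\{Q\le(1-o(1))\epsilon\}\subseteq\{G\le\epsilon\}\subseteq\{Q\le(1+o(1))\epsilon\}.$$

*(b) If $n\le(1-\eta)n^*$ and Assumption 1 holds, it is hard to decide whether a given $\Lambda$ satisfies $G(\Lambda)\le(1-\eta/2)\epsilon$ or $G(\Lambda)\ge\sqrt m\,\epsilon$. This holds even when $\Lambda^*=0$.*

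Part (a) is proved in Appendix D and part (b) in Appendix E.

## V. Rank and nuclear norm minimization

### A. An algorithm

The ball $\{Q\le\epsilon\}$ allows at most $\kappa$ columns to move a distance $w$. This suggests solving the problem on the ball and then repairing those columns.

**Algorithm 1** (slack $\delta\in(0,1)$)

1. Compute $\tilde\Lambda$ and its singular value decomposition (SVD).
2. Let $\Lambda$ be the truncated SVD of least rank with $Q(\Lambda)\le(1+\delta/3)\epsilon$.
3. Replace $\lambda_i$ by $\tilde\lambda_i$ whenever $\|\lambda_i-\tilde\lambda_i\|^2>w^2/(1+\delta/3)$.

The cost is $O(Nndm)$ operations, $NM$ scalar inversions and one SVD.

### B. Optimal error for the rank

**Theorem 2.** *Under the standing assumptions, fix $\delta\in(0,1)$ and $A\ge1$.*

*(a) W.h.p., the output of Algorithm 1 satisfies*

$$G(\Lambda)\le(1+\delta)\epsilon,\qquad\operatorname{rank}\Lambda\le R(\epsilon)+(1+\delta)\kappa.$$

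*(b) Under Assumption 1 there are $c,\kappa_0>0$, depending only on $a$ and $A$, with the following property. If $\kappa\ge\kappa_0$, it is hard to decide whether $R(\epsilon)\le3$ or $R(A\epsilon)\ge c\kappa$. It is also hard to find $\Lambda$ with*

$$G(\Lambda)\le A\epsilon,\qquad\operatorname{rank}\Lambda\le R(\epsilon)+c\kappa/2.$$

The proofs are in Appendices D and F. Ranks are integers, so Algorithm 1 loses nothing in rank when $n>(1+\delta)n^*$. For $\kappa\ge\kappa_0$, its loss is optimal up to a constant factor. The hard instances respect the low-rank premise of [1], since they have $\operatorname{rank}\Lambda^*\le\kappa/36$.

### C. The convex relaxation

**Theorem 3.** *Under the standing assumptions, fix $0<\delta\le\eta<1$ and $A\ge1$.*

*(a) If $n\ge(1+\eta)n^*$, then w.h.p. soft-thresholding the singular values of $\tilde\Lambda$ gives a matrix with $G(\Lambda)\le(1+\delta)\epsilon$ and $\|\Lambda\|_*\le V(\epsilon)$.*

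*(b) If Assumption 1 holds and $\kappa\ge\kappa_0(a,A)$, it is hard to find $\Lambda$ with*

$$G(\Lambda)\le A\epsilon,\qquad\|\Lambda\|_*\le(1+\kappa^{-2})V(\epsilon).$$

These proofs are also in Appendices D and F. In particular, when $n^*/n$ is a large constant, CMEN has no polynomial-time approximation scheme under Assumption 1.

## VI. Conclusion

In the range (1), for regular models, the bag size $n^*$ separates two behaviors. Above it, CME and CMEN reduce to an SVD of a coordinatewise pairing of the empirical feature means, transformed by one scalar function. Below it, assuming CLWE, the constraint cannot be tested efficiently, and the unavoidable error in the rank eventually grows in proportion to $n^*/n$.

The leading constant is determined only for the membership problem. The lower bounds concern the programs of [1] in growing dimension. They do not apply at fixed $d$, and they do not say that the rank of $\Lambda^*$ is hard to estimate by other means. The best constant in Theorem 2, and bag sizes smaller than those in (1), are left for future work.

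## Appendix A. Uniform estimates for the features

Set

$$\zeta=d\sqrt M\le m^{0.6},\qquad\rho=\sqrt{2\ln M},\qquad q=2\lceil d^{3/4}\rceil,$$

$$K(z)=\sum_j\cos(g_j^Tz),\qquad F(z)=\sum_j\cos(g_j^Tz-b_j).$$

Note that $\phi(x)^T\phi(x')=K(x-x')$. Part (a) below is the uniform approximation of [2].

**Lemma 3.** *With probability $1-o(1)$, the following hold.*

*(a) For $\|z\|\le12\sqrt d$, we have $|K(z)-Me^{-\|z\|^2/2}|\le\zeta$. Hence $|K(z)|\le2\zeta$ if also $\|z\|\ge\rho$.*

*(b) For the same $z$, we have $|F(z)|\le\zeta$ in the null case. In the planted case, $|F(z)-\theta Me^{-\|z-s\|^2/2}|\le\zeta$, where $\theta=e^{-\pi/\ln^2d}=1-o(1)$.*

*(c) For every nonzero $\alpha\in\mathbb Z^M$ with $\|\alpha\|_1\le q$,*

$$\Big|\int\exp\Big(\mathrm i\sum_j\alpha_jg_j^Tx\Big)d\mu(x)\Big|\le2^{-d/2}.$$

*Proof.* For (a) and (b), condition on $s$. Each sum has $M$ independent terms in $[-1,1]$ and has the stated mean. By Hoeffding's inequality, a deviation above $\zeta/2$ at a fixed $z$ has probability at most $2e^{-d^2/8}$. Take a union bound over a net of mesh $1/(Md)$, which has $e^{O(d\ln d)}$ points. By Markov's inequality, $\sum_j\|g_j\|\le Md$ with probability $1-o(1)$. The sums and their means are then $Md$-Lipschitz, which extends the bounds from the net.

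For (c), the vector $\sum_j\alpha_jg_j$ has law $\mathcal N(0,\|\alpha\|^2I)$ with $\|\alpha\|\ge1$. Since $[-6,6]^d\subset\mathcal X$, the expected squared modulus of the integral is at most

$$\iint e^{-\|x-x'\|^2/2}d\mu(x)\,d\mu(x')\le\frac{(2\pi)^{d/2}}{12^d}\le4^{-d}.$$

So each $\alpha$ fails with probability at most $2^{-d}$. There are at most $(m+1)^q=e^{o(d)}$ choices of $\alpha$. ∎

## Appendix B. Proof of Lemma 1

We first match moments with the independent-phase model, and then bound the contribution of the peaks. Assume Lemma 3(a) and (c), and write $f=f_\lambda$. The letter $C$ denotes absolute constants.

### A. Moment matching

Let $Y$ be obtained from $f$ by replacing the phases $g_j^Tx$ with independent uniform phases. Then $\mathbb Ee^Y=e^{Z_0(\lambda)}\ge1$. Since $I_0(r)\le e^{r^2/4}$ and $\|\lambda\|\le2$, we have $\mathbb Ee^{tY}\le e^{t^2}$ for all real $t$. Consequently $\mathbb EY^{2h}\le(Ch)^h$ for integers $h\ge1$.

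For $h\le q$, expand $f^h$ in the exponentials of Lemma 3(c). The constant term is $\mathbb EY^h$. The absolute values of the coefficients sum to at most $(\sum_jr_j)^h\le(2\sqrt M)^q=e^{o(d)}$. Therefore

$$\Big|\int f^hd\mu-\mathbb EY^h\Big|\le2^{-d/3}.\tag{5}$$

Let $T$ be the Taylor polynomial of $e^u$ of degree $q-1$. As $q$ is even,

$$0\le e^u-T(u)\le e^{\max(u,0)}u^q/q!.\tag{6}$$

By Cauchy–Schwarz and $q!\ge(q/e)^q$, we get $\mathbb E[e^Y-T(Y)]\le(C/\sqrt q)^q=o(\nu)$. Together with (5), this gives

$$\int T(f)\,d\mu=e^{Z_0(\lambda)}+o(\nu).\tag{7}$$

Since $e^f\ge T(f)$, part (a) follows.

### B. Volume of the peaks

Let $S=\{x\in\mathcal X:f_\Delta(x)>1\}$. Suppose $x_1,\dots,x_J\in S$ have mutual distances at least $\rho$. By Lemma 3(a),

$$J^2\le\|\Delta\|^2\Big\|\sum_l\phi(x_l)\Big\|^2\le M^{-2/3}(JM+2J^2\zeta).$$

By (1), $2\zeta M^{-2/3}=2dM^{-1/6}\le1/2$, so $J\le2M^{1/3}$. A maximal such family covers $S$ by balls of radius $\rho=O(\sqrt{\ln d})$. Hence

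$$\mu(S)\le2M^{1/3}\Big(\frac\rho{6\sqrt d}\Big)^d=e^{-(1-o(1))B}.$$

Under the hypotheses of (b), $\{f>q\}\subseteq S$. Also $T(f)\ge0$ on $\{f>q\}$. Thus (5) and (6) give

$$\int\big(e^f-T(f)\big)d\mu\le\frac{e^q}{q!}\int f^qd\mu+e^{(1-\eta)B}\mu(S)\le\Big(\frac C{\sqrt q}\Big)^q+e^{-\eta B/2}=o(\nu).$$

With (7), this proves (b).

For (c), restrict the integral defining $Z$ to the ball that defines $\psi(x)$ and apply Jensen's inequality. That ball has measure $(6\sqrt d\ln d)^{-d}=e^{-(1+o(1))B}$. ∎

## Appendix C. Proof of Lemma 2

Since $\ln I_0(r)=r^2/4+O(r^4)$ is smooth in each coordinate pair, and the Hessian of $Z_0$ is block diagonal,

$$\nabla^2Z_0(\lambda)=\big(\tfrac12+o(1)\big)I\quad\text{in operator norm, uniformly for }\|\lambda\|_\infty\le3/d.\tag{8}$$

### A. Location of $\tilde\Lambda$

Let $v$ be a unit vector and $h=\sqrt\nu$. Convexity of $Z$, Lemma 1(a), (b) and (8) give

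$$v^T\nabla Z(\lambda_i^*)\le\frac{Z(\lambda_i^*+hv)-Z(\lambda_i^*)}h\le v^T\nabla Z_0(\lambda_i^*)+h+\frac{2\nu}h.$$

Hence $\|\nabla Z(\lambda_i^*)-\nabla Z_0(\lambda_i^*)\|\le3\sqrt\nu$.

The errors $\xi_i=\bar\phi_i-\nabla Z(\lambda_i^*)$ are independent and centered, with $\mathbb E\|\xi_i\|^2\le M/n$. Changing one instance changes $\|\xi_i\|$ by at most $2\sqrt M/n$. McDiarmid's inequality therefore gives

$$\Pr\big(\|\xi_i\|>(1+t)\sqrt{M/n}\big)\le e^{-t^2/2}.$$

In particular, $\mathbb E\|\xi_i\|^4\le C(M/n)^2$. A union bound and Chebyshev's inequality show that w.h.p.

$$\max_i\|\xi_i\|=O\big(\sqrt{M\ln d/n}\big)=o(w),\qquad\sum_i\|\xi_i\|^2\le(1+o(1))\frac{NM}n.$$

Here we used $n\ge m^2/d^2$ and $N\to\infty$.

The concave function $\ell_i^0(\lambda)=\lambda^T\bar\phi_i-Z_0(\lambda)$ has gradient of norm at most $\|\xi_i\|+3\sqrt\nu=o(1/d)$ at $\lambda_i^*$. By (8), its maximizer $\tilde\lambda_i$ exists and

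$$\|\tilde\lambda_i-\lambda_i^*\|\le(2+o(1))(\|\xi_i\|+3\sqrt\nu).$$

Since $NM=\epsilon/a$ and $\nu$ is superpolynomially small, part (a) follows.

### B. Comparison of $G$ and $Q$

For $\|\Delta\|\le1/d$, the point $\tilde\lambda_i+\Delta$ has norm at most $2$ and lies in the region of (8). So

$$\ell_i^0(\tilde\lambda_i+\Delta)=\ell_i^0(\tilde\lambda_i)-\big(\tfrac14+o(1)\big)\|\Delta\|^2.\tag{9}$$

Lemma 1(a) gives $\ell_i\le\ell_i^0+\nu$ on this ball. Lemma 1(b), with $\lambda'=\lambda_i^*$, gives $\ell_i(\tilde\lambda_i)\ge\ell_i^0(\tilde\lambda_i)-\nu$. Therefore $\ell_i\le\ell_i(\tilde\lambda_i)-1/(5d^2)$ on the boundary of the ball, and by concavity also outside it. It follows that $\hat\lambda_i$ exists and

$$|\ell_i(\hat\lambda_i)-\ell_i^0(\tilde\lambda_i)|\le\nu.\tag{10}$$

If $G(\Lambda)\le A\epsilon$, each divergence is at most $A\epsilon/n$, which is less than $1/(5d^2)$ by (2). So each $\lambda_i$ lies in its ball, and (9) and (10) give

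$$D(p_{\hat\lambda_i}\|p_{\lambda_i})\ge\big(\tfrac14-o(1)\big)\|\lambda_i-\tilde\lambda_i\|^2-2\nu.$$

Summing over $i$ proves (b).

Under the hypotheses of (c), we have $\|\lambda_i-\lambda_i^*\|\le\sqrt{A\kappa}\,w+o(w)\le M^{-1/3}$. By (a) and (3), also $\max f_{\lambda_i}\le(1-\eta/2)B$. Lemma 1(b) then gives $\ell_i(\lambda_i)\ge\ell_i^0(\lambda_i)-\nu$. With (9) and (10), this proves (c).

Finally, $\|\bar\phi_i\|=\|\nabla Z_0(\tilde\lambda_i)\|\le2$ and $\ell_i(\hat\lambda_i)\ge\ell_i(0)=0$. Hence $D(p_{\hat\lambda_i}\|p_\lambda)\ge Z(\lambda)-4$ for $\|\lambda\|\le2$, and Lemma 1(c) proves (d). ∎

## Appendix D. Proof of the upper bounds

*Theorem 1(a).* The second inclusion is Lemma 2(b). If $Q(\Lambda)\le\epsilon$, then (3) and (4) give $f_{\lambda_i-\tilde\lambda_i}\le\sqrt\kappa\,B\le B/\sqrt{1+\eta}$. Lemma 2(c) now gives the first inclusion.

*Theorem 2(a).* By Lemma 2(b), the ball in step 2 contains the confidence set. By the Eckart–Young theorem, the matrix found in step 2 has rank at most $R(\epsilon)$. By (4), step 3 changes at most $(1+\delta/3)^2\kappa\le(1+\delta)\kappa$ columns, and each change raises the rank by at most one. Step 3 does not increase $Q$. Afterwards $f_{\lambda_i-\tilde\lambda_i}\le B/\sqrt{1+\delta/3}$ for all $i$, so Lemma 2(c) gives $G(\Lambda)\le(1+\delta)\epsilon$.

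*Theorem 3(a).* Minimize the nuclear norm over $\{Q\le(1+\delta/2)\epsilon\}$. The solution is obtained by soft-thresholding the singular values of $\tilde\Lambda$ [12]. The ball contains the confidence set, so the value is at most $V(\epsilon)$. On the ball, $f_{\lambda_i-\tilde\lambda_i}\le B\sqrt{(1+\eta/2)/(1+\eta)}$, and Lemma 2(c) applies. ∎

## Appendix E. Proof of Theorem 1(b)

Here and in Appendix F, we build an input from $M$ pairs $(g_j,b_j)$, using the $g_j$ as frequencies. The input distribution is the equal mixture of the null and planted cases. We show that a correct answer reveals the case with probability $1-o(1)$. Success with probability $0.9$ would then give advantage $0.8-o(1)$, contrary to Assumption 1. We work on the events of Lemmas 2 and 3.

Let $u\in\mathbb R^m$ have $j$th pair $(\sin b_j,\cos b_j)$, so that $\|u\|^2=M$ and $f_u=F$. Draw all bags from $\mu$. Put $t=1+\eta/8$, and let $\Lambda$ be $\tilde\Lambda$ with $(tB/M)u$ added to its first column. Since $\kappa\ge1/(1-\eta)$,

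$$Q(\Lambda)=t^2\epsilon/\kappa\le(1-2\eta/3)\epsilon.$$

In the null case, $f_{\lambda_1-\tilde\lambda_1}\le tB\zeta/M=o(B)$. Lemma 2(c) gives $G(\Lambda)\le(1-\eta/2)\epsilon$.

In the planted case, $\|s\|<5.1\sqrt d$, and Lemma 3(b) gives $u^T\psi(s)\ge(1-o(1))M$. Since $\|\tilde\lambda_1\|=o(w)$, it follows that $\lambda_1^T\psi(s)\ge(t-o(1))B$. By Lemma 2(d) and (2),

$$G(\Lambda)\ge n\eta B/9\ge\sqrt m\,\epsilon.\qquad∎$$

## Appendix F. Proof of Theorems 2(b) and 3(b)

We construct a regular model close to a matrix $L$ of rank at most three. In the null case, $L$ is feasible. In the planted case, $L$ has $k$ hidden peaks, and removing them requires a correction of large rank.

Two standard devices are used. The matrix $[1-(i-l)^2]$ has rank at most three and is positive only on its diagonal. A matrix with large trace and small Frobenius norm has large rank; see, e.g., [13].

### A. The instance

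Let

$$k=\big\lfloor(1-a^{-1/2})^2\kappa/36\big\rfloor.$$

By (1), $k\le m^{1/20}$ and $k\le N$. Taking $\kappa_0$ large ensures $k\ge c_a\kappa$, where $c_a=(1-a^{-1/2})^2/72$.

For $1\le l\le k$, let $y_l\in\mathbb R^d$ be $\rho+2$ times the vector of binary digits of $l-1$, padded with zeros. These points have norm $O(\ln d)$ and mutual distances at least $\rho+2$. Let $u_l$ have $j$th pair

$$\big(\sin(b_j+g_j^Ty_l),\ \cos(b_j+g_j^Ty_l)\big).$$

Then $f_{u_l}(x)=F(x-y_l)$ and $u_l^Tu_{l'}=K(y_l-y_{l'})$. By Lemma 3(a), the matrix $U=[u_1,\dots,u_k]$ satisfies $\|U\|_{\rm op}^2\le M+2k\zeta\le2M$.

For $i\le k$, define

$$L_i=\frac{3B}M\sum_{l=1}^k\big(1-(i-l)^2\big)u_l,\qquad\lambda_i^*=L_i-\frac{3B}Mu_i.$$

For $i>k$, set $L_i=\lambda_i^*=0$. The first $k$ columns of $L$ are a quadratic polynomial in $i$, so $\operatorname{rank}L\le3$. Moreover,

$$\max(\|L\|_F,\|\Lambda^*\|_F)\le3\sqrt2\,k^3w\le1/d.\tag{11}$$

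Every coefficient of $u_l$ in $\lambda_i^*$ is nonpositive, and $F\ge-\zeta$ in both cases. Therefore

$$f_{\lambda_i^*}\le3Bk^3\zeta/M\le1\quad\text{on }\mathcal X.$$

With (11), this shows that $\Lambda^*$ is regular in both cases.

The bags can be generated without knowing the case. Propose $x\sim\mu$ and accept it with probability $\min(1,e^{f_{\lambda_i^*}(x)-1})$. An accepted point has law exactly $p_{\lambda_i^*}$. By Lemma 1(a), the acceptance probability is at least $1/3$. So $d$ trials per instance produce all the bags with probability $1-o(1)$.

In both cases, $\|L-\Lambda^*\|_F=3w\sqrt k$. By Lemma 2(a) and the choice of $k$,

$$\|L-\tilde\Lambda\|_F\le\Big(\frac{1+a^{-1/2}}2+o(1)\Big)w\sqrt\kappa.\tag{12}$$

### B. The null case

By Lemma 3(b), Lemma 2(a) and (3), we have $f_{L_i-\tilde\lambda_i}\le3B\zeta/M+o(B)=o(B)$ for all $i$. The constant in (12) is less than one, so Lemma 2(c) gives $G(L)\le\epsilon$. Hence

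$$R(\epsilon)\le3,\qquad V(\epsilon)\le\|L\|_*.\tag{13}$$

### C. The planted case

Let $\Psi$ be the $m\times N$ matrix with columns $\psi_i=\psi(s+y_i)$ for $i\le k$, and zero columns otherwise. For $i\ne l$, the product $\psi_i^T\psi_l$ is an average of values $K(z)$ with $\|z\|\ge\rho$. As for $U$, it follows that $\|\Psi\|_{\rm op}^2\le2M$.

Likewise, $u_l^T\psi_i$ is the average of $F(s+y_i-y_l+z)$ over $\|z\|\le1/\ln d$. By Lemma 3(b), it is at least $(1-o(1))M$ if $l=i$, and at most $2\zeta$ in absolute value otherwise. Since $k^3\zeta=o(M)$,

$$L_i^T\psi_i\ge(3-o(1))B\qquad(i\le k).$$

Now take any $\Lambda$ with $G(\Lambda)\le A\epsilon$, and put $H=L-\Lambda$. Each divergence in $G(\Lambda)$ is at most $A\epsilon/n=o(1)$. So Lemma 2(b) and (d) give $\lambda_i^T\psi_i\le(1+o(1))B$, and therefore $\operatorname{tr}(H^T\Psi)\ge\frac32kB$. By duality of the nuclear and operator norms, and by (12) and Lemma 2(b),

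$$\|H\|_*\ge\frac{3kB}{2\sqrt{2M}}\ge kw,\qquad\|H\|_F\le3w\sqrt{A\kappa}.\tag{14}$$

*Rank.* Since $\|H\|_*^2\le\operatorname{rank}(H)\,\|H\|_F^2$,

$$\operatorname{rank}\Lambda\ge\frac{k^2}{9A\kappa}-3\ge c\kappa,\qquad c=\frac{c_a^2}{18A},$$

provided $c\kappa_0>6$. Thus $R(A\epsilon)\ge c\kappa$, and comparison with (13) proves the decision statement. A solution of the search problem has rank at most $3+c\kappa/2<c\kappa$ in the null case and at least $c\kappa$ in the planted case. This proves Theorem 2(b).

*Nuclear norm.* We use the decomposition of [14]. Let $P$ and $P'$ be the orthogonal projections onto the column and row spaces of $L$. Put $H_2=(I-P)H(I-P')$ and $H_1=H-H_2$. Then $\operatorname{rank}H_1\le6$ and $\|H_1\|_F\le\|H\|_F$. Also $\|L-H_2\|_*=\|L\|_*+\|H_2\|_*$, because $L$ and $H_2$ have orthogonal column spaces and orthogonal row spaces. By (14), for $\kappa_0$ large,

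$$\|\Lambda\|_*\ge\|L\|_*+\|H\|_*-2\sqrt6\,\|H\|_F\ge\|L\|_*+kw/2.$$

By (11), $\|L\|_*\le\sqrt3\,\|L\|_F\le8k^3w$. Since $k\le\kappa/36$, we obtain $\|\Lambda\|_*>(1+\kappa^{-2})\|L\|_*$. In the null case, (13) shows that a solution satisfies the opposite inequality. The reduction knows $L$, so it can tell the two cases apart. This proves Theorem 3(b). ∎

## References

[1] B. Behmardi, F. Briggs, X. Z. Fern, and R. Raich, "Confidence-constrained maximum entropy framework for learning from multi-instance data," arXiv:1603.01901, 2016.

[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Proc. NIPS*, 2007.

[3] G. Bresler, D. Gamarnik, and D. Shah, "Hardness of parameter estimation in graphical models," in *Proc. NIPS*, 2014.

[4] A. Montanari, "Computational implications of reducing data to sufficient statistics," *Electronic Journal of Statistics*, vol. 9, 2015.

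[5] C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, and A. Risteski, "Provable benefits of score matching," in *Proc. NeurIPS*, 2023.

[6] N. Gillis and F. Glineur, "Low-rank matrix approximation with weights or missing data is NP-hard," *SIAM Journal on Matrix Analysis and Applications*, vol. 32, 2011.

[7] J. Bruna, O. Regev, M. J. Song, and Y. Tang, "Continuous LWE," in *Proc. STOC*, 2021.

[8] A. Gupte, N. Vafa, and V. Vaikuntanathan, "Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures," in *Proc. FOCS*, 2022.

[9] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," in *Proc. NeurIPS*, 2021.

[10] S. Goldwasser, M. P. Kim, V. Vaikuntanathan, and O. Zamir, "Planting undetectable backdoors in machine learning models," in *Proc. FOCS*, 2022.

[11] A. S. Bandeira, D. Kunisky, and A. S. Wein, "Computational hardness of certifying bounds on constrained PCA problems," in *Proc. ITCS*, 2020.

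[12] J.-F. Cai, E. J. Candès, and Z. Shen, "A singular value thresholding algorithm for matrix completion," *SIAM Journal on Optimization*, vol. 20, 2010.

[13] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combinatorics, Probability and Computing*, vol. 18, 2009.

[14] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Review*, vol. 52, 2010.
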